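# Certifying the accuracy of an estimated policy function in concave dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an accuracy test for stochastic dynamic programs with known convex constraints and a bounded, strongly concave return function. It applies to an estimated policy of any origin, and it uses only evaluations of the policy, evaluations of the return and simulated shocks. The number of these calls is polynomial in the number $l$ of endogenous state variables, in the effective horizon $1/(1-\beta)$ and in the inverse of the relative tolerance. With high probability the test returns an upper bound on the welfare loss, and hence on the policy error, at a given initial state. If the policy loses at most $\delta$ from every state, this bound exceeds the true loss by at most $17\,l\,\delta/(1-\beta)$ plus the tolerance. Derivatives, Lipschitz constants and interior solutions play no role. We also prove that no test with polynomially many calls can replace the factor $l$ by a smaller power of $l$.

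**Keywords:** Stochastic dynamic programming, policy function, accuracy tests, curse of dimensionality

**JEL Classification Numbers:** C61, C63

## 1 Introduction

Maldonado and Svaiter [15] showed that boundedness and strong concavity of the return function suffice to bound the error of the policy produced by the Bellman method. Their estimate for inexact computations assumes that each iteration is accurate at every state. With many state variables this cannot be checked on a grid. Moreover, the policy then usually comes from a regression or a neural network, with no guarantee attached. One would like to take such a policy as given and establish its accuracy by simulation.

We will prove that this can be done under the hypotheses of [15]. Let $\pi$ be any feasible policy, $g$ the optimal one, and $L$ the welfare lost by following $\pi$ from the initial state $(x_0,z_0)$. After polynomially many evaluations and simulated shocks, our test returns a number $U$ which with high probability satisfies

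$$L\le U\le L+\frac{17\,l\,\beta}{1-\beta}\,\delta+\varepsilon,\qquad |\pi(x_0,z_0)-g(x_0,z_0)|\le\left[\frac{2U}{\beta\eta}\right]^{1/2}.$$

Here $l$ is the number of endogenous state variables, $\beta$ is the discount factor, $\eta$ is the modulus of strong concavity and $\varepsilon$ is a chosen tolerance. The number $\delta$ is the largest loss of $\pi$ over all states, and the test does not need to know it. Thus the bound is valid for every policy and is small for a good one. A local version uses only the losses near the paths that $\pi$ itself generates.

The usual accuracy checks rest on the Euler equation. Den Haan and Marcet [8] test necessary conditions for optimality, and Judd, Maliar and Maliar [10] bound the error from below. Santos [18] bounds it from above by the supremum of the Euler residuals, for smooth models with interior solutions. Li [12] allows non-interior solutions, but her bounds also involve suprema over the state space.

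Upper bounds on the optimal value can be simulated by information relaxation (Brown, Smith and Sun [7]). For concave problems, Brown and Smith [6] show that linear penalties give the exact value when they are built from suitable supergradients of the true value function. Huh [9] converts dual bounds into policy error bounds for portfolio problems, and identifies the construction of a tight dual as the practical obstacle. For optimal stopping, Andersen and Broadie [1] construct a dual from the policy alone. To our knowledge, no earlier construction for general concave programs starts from an approximate policy, is provably tight, and uses a number of calls polynomial in the dimension.

Two difficulties have to be met. The return of an approximate policy need not be concave or continuous in the state, so it cannot simply be differentiated to obtain prices. Also, without interiority the true shadow prices may be unbounded. We find prices by a randomized search that tolerates small departures from concavity. We measure them against a convex set of relevant states, which is rebuilt at every date so that their size does not compound over time.

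We also prove that the factor $l$ is needed. For every $a\in(0,1)$ and every valid test with polynomially many calls, there is a model and a policy with loss at most $l^{a-1}$ at all states whose accuracy the test fails to certify.

Several ingredients are borrowed. Passing prices forward in time is the idea of dual dynamic programming in the form of Leclère *et al.* [11]. Checking a program by reducing a claim to a claim at one random successor goes back to Blum and Kannan [5] and Lund *et al.* [14]. Our Lemma A.2 is a version of results of Applegate and Kannan [2] and Belloni *et al.* [4]. The lower bound combines a function of Risteski and Li [17] with hidden directions in the manner of Nemirovski [16], arranged here on a tree of shocks.

Section 2 sets out the model and defines a test. Section 3 contains the main theorem and describes the test. Section 4 treats the sharpness of the factor $l$, and Section 5 concludes. All proofs are in the appendix.

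## 2 The framework

The endogenous state lies in a convex Borel set $X\subset\mathbb R^l$. The shock lies in a compact set $Z\subset\mathbb R^k$ and follows a Feller transition function $Q$. At $(x,z)$ the decision maker picks the next state $y\in\Gamma(x,z)\subset X$ and receives $F(x,y,z)$. Returns are discounted by $\beta\in(0,1)$. We keep the two hypotheses of [15].

**Hypothesis 1.** $\Gamma$ is continuous with nonempty compact values, and the graph of $\Gamma(\cdot,z)$ is convex for each $z$.

**Hypothesis 2.** $F$ is bounded and continuous, and for some $\eta>0$ the function $F(x,y,z)+(\eta/2)|x|^2$ is concave in $(x,y)$.

After adding a constant to $F$ we may assume $0\le F\le B$. Put $M=B/(1-\beta)$ and write $\|\cdot\|$ for the supremum norm. The value function $v$ is continuous, concave in $x$, takes values in $[0,M]$, and satisfies

$$v(x,z)=\max_{y\in\Gamma(x,z)}\ F(x,y,z)+\beta\int_Z v(y,z')\,Q(z,dz').$$

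The maximizer $g(x,z)$ is unique and continuous (see [15] and [19, Chapter 9]).

An *estimated policy* is any Borel function $\pi$ with $\pi(x,z)\in\Gamma(x,z)$. Let $v_\pi(x,z)$ be the expected discounted return from following it. Its *loss* is

$$L(x,z)=v(x,z)-v_\pi(x,z)\ge0.$$

Fix an initial state $(x_0,z_0)$. Along the same shocks, define the paths $\tilde x_{t+1}=\pi(\tilde x_t,z_t)$ and $x^*_{t+1}=g(x^*_t,z_t)$, both starting at $x_0$.

A *test* is a randomized procedure that is given $X$, $Z$, $\Gamma$, $\beta$, $B$, $\eta$ and $(x_0,z_0)$. It learns about $F$, $\pi$ and $Q$ only through *calls*. A call is one evaluation of $F$, one evaluation of $\pi$, or one draw from $Q(z,\cdot)$, at an argument chosen by the test. The cost of a test is its number of calls. Arithmetic and operations on known convex sets are not counted.

## 3 The main result

A bound on the loss controls the error of the whole simulated path. The following lemma applies the argument of [15] to plans.

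**Lemma 3.1** *With Hypotheses 1 and 2,*

$$\frac{\beta\eta}{2}\,|\pi(x_0,z_0)-g(x_0,z_0)|^2\le\frac\eta2\,E\sum_{t\ge1}\beta^t|\tilde x_t-x_t^*|^2\le L(x_0,z_0).$$

For $\theta\in(0,1]$ let $X_t=(1-\theta)\tilde x_t+\theta X$. This is the state space shrunk by the factor $\theta$ toward the simulated state. Define¹

$$\rho_t=\sup_{x\in X_t}L(x,z_t),\qquad \Delta_\theta=E\sum_{t\ge1}\beta^t\rho_t .$$

**The main theorem** *Let $\theta\in(0,1]$, $\varepsilon\in(0,M]$ and $\alpha\in(0,1)$. There is a test whose number of calls is bounded by a universal polynomial in*

$$l,\qquad \frac1{1-\beta},\qquad \frac M{\theta\varepsilon},\qquad \log\frac2\alpha,$$

*with the following property. For every model satisfying Hypotheses 1 and 2 with $0\le F\le B$, and for every estimated policy $\pi$, its output $U$ satisfies*

$$L(x_0,z_0)\le U\le\frac{L(x_0,z_0)+17\,l\,\Delta_\theta}{\theta}+\varepsilon$$

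*with probability at least $1-\alpha$. On this event,*

$$|\pi(x_0,z_0)-g(x_0,z_0)|\le\left[\frac{2U}{\beta\eta}\right]^{1/2},\qquad E\sum_{t\ge1}\beta^t|\tilde x_t-x_t^*|^2\le\frac{2U}\eta .$$

**Remark** Since $\Delta_\theta\le\beta\|v-v_\pi\|/(1-\beta)$, the choice $\theta=1$ gives the bound of the introduction. A small $\theta$ suits a policy that performs well only near the states it visits. The bound on the number of calls does not depend on $k$, on $Q$ or on the shape of the constraints.

The test averages independent *passes*. A pass follows one path of shocks. At date $t$ it carries a nonempty compact convex set $K_t\subset X_t$ and an affine function $\lambda_t$ on $K_t$ with minimum zero. One may read $\lambda_t(x)$ as the price of acquiring the state $x$. Start with $K_0=\{x_0\}$ and $\lambda_0=0$, and repeat the following for $t=0,\dots,N-1$. The integers $N$ and $m$ are fixed in the appendix.

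*Step 1.* Compute $\tilde x_{t+1}=\pi(\tilde x_t,z_t)$. Let $D_t$ be the set of pairs

$$(x,y)=(1-\theta)(\tilde x_t,\tilde x_{t+1})+\theta(x',y')$$

with $x'\in X$, $y'\in\Gamma(x',z_t)$, $x\in K_t$ and $\lambda_t(x)\le M$. Let $K_{t+1}$ be the projection of $D_t$ on $y$.

*Step 2.* Draw $z^1,\dots,z^m$ independently from $Q(z_t,\cdot)$. For affine functions $\lambda^1,\dots,\lambda^m$ with minimum zero on $K_{t+1}$, put

$$r_t=\max_{(x,y)\in D_t}\Big\{F(x,y,z_t)-\lambda_t(x)+\frac\beta m\sum_i\lambda^i(y)\Big\}.\tag{1}$$

Choose these functions so as to approximately minimize

$$r_t+\frac\beta m\sum_i\max_{y\in K_{t+1}}\{v(y,z^i)-\lambda^i(y)\}.\tag{2}$$

In this search, which Lemma A.3 specifies, simulated returns of $\pi$ stand in for the unknown $v$.

*Step 3.* Compute an estimate $\hat r_t\in[0,M]$ of $\min\{r_t,M\}$. Draw $I$ uniformly from $\{1,\dots,m\}$ and set $z_{t+1}=z^I$ and $\lambda_{t+1}=\lambda^I$.

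The result of the pass is

$$Y=\sum_{t<N}\beta^t\big[\hat r_t-F(\tilde x_t,\tilde x_{t+1},z_t)\big].$$

Any choice of prices in Step 2 leads to a valid bound, so a poor policy cannot mislead the test. Only one successor is pursued, so the costs of successive dates add. The condition $\lambda_t(x)\le M$ removes states that cost more than they can ever earn. It keeps $F-\lambda_t$ in a fixed interval at every date, and this takes the place of a bound on multipliers.

Some methods also deliver a concave estimate of the value function. The exact Bellman iterates starting from zero are an example. With this extra input the factor $l$ disappears.

**Theorem 3.2** *In the setting of the main theorem with $\theta=1$, suppose that the test may also call a Borel function $\tilde v:X\times Z\to[0,M]$ that is concave in $x$. Then polynomially many calls give, with probability at least $1-\alpha$,*

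$$L(x_0,z_0)\le U\le L(x_0,z_0)+\frac{2\beta}{1-\beta}\|v-\tilde v\|+\varepsilon .$$

¹ The supremum is a universally measurable function of $(\tilde x_t,z_t)$, so the expectation is defined.

## 4 Sharpness of the dimension factor

Fix $\beta$ and $\eta$, and let $B$ grow at most polynomially in $l$. By the main theorem, a uniform loss of order $o(1/l)$ lets a polynomial test certify a vanishing policy error. The next result shows that the exponent of $l$ cannot be improved. This holds even when the law of the shocks is known and the feasible set does not depend on the state.

**Theorem 4.1** *Fix $\beta\in(0,1)$, $a\in(0,1)$ and $q\ge1$. There is $\eta>0$ such that the following holds for all large $l$, with a suitable compact convex $X\subset\mathbb R^l$, $\Gamma\equiv X$, a finite $Z$, a known $Q$ and a suitable initial state.*

*Suppose that a test makes at most $l^q$ calls, and that its output $W$ satisfies*

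$$P\big(W\ge|\pi(x_0,z_0)-g(x_0,z_0)|\big)\ge 3/4$$

*for every estimated policy and every $F$ that obeys Hypothesis 2 with modulus $\eta$ and $0\le F\le l$. Then there are such an $F$ and an estimated policy $\pi$ for which*

$$\|v-v_\pi\|\le l^{\,a-1}\qquad\text{and}\qquad P(W\ge1/3)\ge2/3.$$

**Corollary 4.2** *For every fixed $\beta$, every $b<1$ and every constant $C$, the main theorem with $\theta=1$ becomes false if $17\,l$ is replaced by $C\,l^{\,b}$.*

**Remark** The proof also shows that no procedure with $l^q$ calls to $F$ and $Q$ locates $g(x_0,z_0)$ within $1/10$, with probability $3/4$, in all these models. Thus the class cannot be solved with polynomially many calls, although a sufficiently accurate solution can be verified with polynomially many.

## 5 Conclusions

The hypotheses that give an *a priori* error bound for the Bellman method also give an *a posteriori* bound for any estimated policy, at a given initial state. The number of calls is polynomial in the dimension. The bound is valid whatever the policy, and it approaches the chosen tolerance as the losses near the simulated paths go to zero. It can therefore serve as a stopping rule for methods that have no convergence theory. It inflates those losses by a factor linear in the number of state variables, and no smaller power is attainable with polynomially many calls.

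We have bounded calls and not running time. The polynomial has high degree, and we have not tried to reduce it. We do not know whether the factor $1/(1-\beta)$ in the bound is necessary.

## A Appendix

**Proof of Lemma 3.1** For $s\in(0,1)$ the plan $(1-s)x_t^*+s\tilde x_t$ is feasible, so its expected return is at most $v(x_0,z_0)$. By Hypothesis 2 this return is at least

$$(1-s)v(x_0,z_0)+s\,v_\pi(x_0,z_0)+\frac\eta2s(1-s)\,E\sum_{t\ge1}\beta^t|\tilde x_t-x_t^*|^2 .$$

Rearranging, dividing by $s$ and letting $s\to0$ gives the second inequality. The first keeps only the term $t=1$. ∎

Let $\mathbb B$ be the closed unit ball. By John's theorem, a compact convex set $K$ of dimension $n\ge1$ has affine coordinates on its affine hull in which $\mathbb B\subset K\subset n\mathbb B$. We call them *John coordinates*, and we fix a measurable rule for choosing them. The *oscillation* of a function is its supremum minus its infimum.

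**Lemma A.1** *Let $K$ be in John coordinates, $0<\sigma\le1/2$ and $K^\circ=(1-\sigma)K$. Let $f:K\to\mathbb R$ be concave.*

*(i) $\sup_Kf\le\max_{K^\circ}f+2\sigma\,(\max_{K^\circ}f-f(0))$.*

*(ii) If $f$ has oscillation at most $R$, then $\sup_Kf\le\max_{K^\circ}f+\sigma R$. Its supergradients at points of $K^\circ$ have norm at most $R/\sigma$, so $f$ is $(R/\sigma)$-Lipschitz on $K^\circ$.*

*Proof:* Both bounds on the supremum follow from $f((1-\sigma)y)\ge(1-\sigma)f(y)+\sigma f(0)$. If $y\in K^\circ$, then $y+\sigma\mathbb B\subset K$. A nonzero supergradient $p$ at $y$ satisfies $f(y-\sigma p/|p|)\le f(y)-\sigma|p|$, whence $\sigma|p|\le R$. ∎

The next lemma uses two classical results (see [13] and [20]).

(a) Let $\nu$ be a probability with log-concave density on a convex body of diameter at most $d$. For every Borel partition $S_1,S_2,S_3$ of the body,
$$\nu(S_3)\ge\frac{2\operatorname{dist}(S_1,S_2)}d\min\{\nu(S_1),\nu(S_2)\}.$$

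(b) Consider a Markov chain that is reversible for $\tilde\nu$ and stays put with probability at least $1/2$. Suppose that, for every Borel set $S$, the stationary probability of a step from $S$ to $S^c$ is at least $\Phi\min\{\tilde\nu(S),\tilde\nu(S^c)\}$. If the initial law is at most $C\tilde\nu$, then the law after $J$ steps is within $\sqrt C(1-\Phi^2/2)^J$ of $\tilde\nu$ in total variation.

**Lemma A.2** *Let $K\subset\mathbb R^n$ be a known nonempty compact convex set. Let $f:K\to\mathbb R$ be concave with oscillation at most $R$, and let $\tilde f$ be Borel with $|\tilde f-f|\le\rho$. The number $R$ is known and $\rho$ is not. Suppose that at any point one can request a fresh estimate of $\tilde f$ with mean absolute error at most $\zeta$. For $\kappa\in(0,R]$ there is a procedure that returns $\hat y\in K$ with*

$$E\big[\sup_Kf-f(\hat y)\big]\le17n\rho+\kappa .$$

*Its number of requests and the ratio $R/\zeta$ that it requires are polynomial in $n$ and $R/\kappa$.*

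*Proof:* The bound is trivial if $K$ is a point or $\rho\ge R$. Otherwise pass to John coordinates, which can only lower $n$. Take $\sigma=\kappa/(4R)$. By Lemma A.1, restricting to $K^\circ$ costs at most $\kappa/4$, and $f$ is $\Lambda$-Lipschitz there with $\Lambda=R/\sigma$.

Consider the temperatures $\tau=2^j\tau_0$, $j\ge0$, with $\tau_0=\kappa/(32n)$, up to the first one that exceeds $R$. For each of them put $b=\tau/(2\Lambda)$ and run the following chain for $J$ steps from the uniform law on $K^\circ$. From $y$, draw $y''$ uniformly in the open ball of radius $b$ about $y$. Then draw $y'$ uniformly among the points of $K^\circ$ within distance $b$ of $y''$. Move to $y'$ with probability

$$\tfrac12\min\{1,\exp[(\tilde f(y')-\tilde f(y))/\tau]\}.\tag{3}$$

The proposal kernel $P(y,dy')$ has a symmetric density. The chain is therefore reversible for the probability $\tilde\nu$ on $K^\circ$ with density proportional to $e^{\tilde f/\tau}$.

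We analyze the smallest temperature with $\tau\ge\rho$. It satisfies $\tau\le2\rho+\tau_0$. Let $\nu$ be the log-concave probability on $K^\circ$ with density proportional to $e^{f/\tau}$. Then $e^{-2}\le d\tilde\nu/d\nu\le e^2$. Since $|\tilde f(y')-\tilde f(y)|\le2b\Lambda+2\rho\le3\tau$, the probability (3) is at least $e^{-3}/2$.

Two balls of radius $b$ with centers within $b/(2n)$ share at least the fraction $(1-1/(2n))^n\ge1/2$ of their volume. The proposals from such centers thus differ by at most $1/2$ in total variation. Given $S\subset K^\circ$, let

$$S_1=\{y\in S:P(y,S^c)<1/4\},\qquad S_2=\{y\in S^c:P(y,S)<1/4\},$$

and let $S_3$ be the rest of $K^\circ$. Then $\operatorname{dist}(S_1,S_2)\ge b/(2n)$, and (a) with $d=2n$ yields

$$\min\{\nu(S),\nu(S^c)\}\le(1+2n^2/b)\,\nu(S_3).$$

By reversibility, the stationary probability of a step from $S$ to $S^c$ is at least $e^{-3}\tilde\nu(S_3)/16$. So (b) applies with

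$$\Phi=\frac{e^{-7}}{16(1+2n^2/b)},\qquad C=e^{R/\tau+2}.$$

As $\tau\ge\tau_0$, a number $J$ polynomial in $n$ and $R/\kappa$ brings the chain within $\kappa/(8R)$ of $\tilde\nu$.

In practice we use fresh estimates in (3). This changes each acceptance probability by at most $\zeta/\tau_0$ in mean. By coupling, the final law changes by at most $J\zeta/\tau_0$. We choose $\zeta$ so that this too is at most $\kappa/(8R)$.

Next we bound the mean gap under $\nu$. Translate so that $f$ has maximum $0$ on $K^\circ$ at the origin, and put $I(s)=\int_{K^\circ}e^{sf}$. For $c\in(0,1)$, concavity gives $I(s)\ge\int_{cK^\circ}e^{sf}\ge c^nI(cs)$. Hence $s^nI(s)$ is nondecreasing. Its logarithmic derivative at $s=1/\tau$ shows that the mean gap under $\nu$ is at most $n\tau$. The end point of this chain therefore falls short of $\sup_Kf$ in mean by at most

$$\frac\kappa4+e^2n(2\rho+\tau_0)+\frac\kappa4\le15n\rho+\frac{3\kappa}4 .$$

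Finally, estimate $\tilde f$ at the end point for each temperature, and return the point with the largest estimate. This adds at most $2\rho$, plus $2\zeta$ times the number of temperatures. We take $\zeta$ small enough that the last term is at most $\kappa/4$. ∎

We now study one pass. Fix $\sigma\in(0,1/2]$ and put $m=\lceil l\sigma^{-2}\log(3l/\sigma^2)\rceil$. By Hypothesis 1 and induction, $D_t$ is nonempty, compact and convex, it lies in the graph of $\Gamma(\cdot,z_t)$, and $K_{t+1}\subset X_{t+1}$.

Let $E_t$ denote expectation given everything that precedes Step 2 of date $t$. Given this information, $z_{t+1}$ has law $Q(z_t,\cdot)$. Thus $(\tilde x_t,z_t)$ has the same law as in Section 2. Define

$$S_t^+=\max_{x\in K_t}\{v(x,z_t)-\lambda_t(x)\}\in[0,M].$$

**Lemma A.3** *Step 2 can be carried out with a number of calls polynomial in $l$, $1/\sigma$ and $1/(1-\beta)$, in such a way that*

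$$E_t[r_t+\beta S_{t+1}^+]\le S_t^++10\sigma M+17\,l\,\beta\,E_t\rho_{t+1}.$$

*Proof:* Write $K=K_{t+1}$, $G(x,y)=F(x,y,z_t)-\lambda_t(x)$ and $w_i=v(\cdot,z^i)$. The function

$$A(y)=\max\{G(x,y):(x,y)\in D_t\}$$

is concave on $K$ with values in $[-M,B]$. The Bellman equation gives

$$A(y)+\beta\int_Zv(y,z')\,Q(z_t,dz')\le S_t^+\qquad(y\in K).\tag{4}$$

If $K$ is a point, take $\lambda^i=0$, and the claim follows from (4). Otherwise use John coordinates for $K$. For $p=(p_1,\dots,p_m)$ let $\lambda^i(y)=p_i\cdot y-\min_{y'\in K}p_i\cdot y'$. The constants cancel in (2), which becomes the convex function

$$H(p)=\max_{D_t}\Big\{G(x,y)+\frac\beta m\sum_ip_i\cdot y\Big\}+\frac\beta m\sum_i\max_K\{w_i(y)-p_i\cdot y\}.$$

Averaging $r_t+\beta S^+_{t+1}$ over the index $I$ gives exactly $H(p)$.

*Good prices exist.* Let $y^\circ$ maximize $A+(\beta/m)\sum_i w_i$ on $K^\circ=(1-\sigma)K$, and let $\hat S\le M$ be the maximum. The set $K^\circ$ is interior to $K$, so the sum rule for supergradients applies. It gives supergradients $p_i^*$ of $w_i$ at $y^\circ$ such that $y^\circ$ also maximizes on $K^\circ$ the function

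$$\psi(y)=A(y)+\frac\beta m\sum_i\big[w_i(y^\circ)+p_i^*\cdot(y-y^\circ)\big].$$

We have $H(p^*)=\sup_K\psi$, $\psi(y^\circ)=\hat S$ and $\psi(0)\ge A(0)\ge-M$. Lemma A.1 now gives

$$|p_i^*|\le M/\sigma,\qquad H(p^*)\le\hat S+4\sigma M.\tag{5}$$

*The sample is representative.* Each function $v(\cdot,z)$ is $(M/\sigma)$-Lipschitz on $K^\circ$. This set is fixed before the $z^i$ are drawn, and it has a $\sigma^2$-net with at most $(3l/\sigma^2)^l$ points. Hoeffding's bound for the expected maximum over the net gives

$$E_t\max_{y\in K^\circ}\Big\{\frac1m\sum_iw_i(y)-\int_Zv(y,z')\,Q(z_t,dz')\Big\}\le2\sigma M+M\Big[\frac{l\log(3l/\sigma^2)}{2m}\Big]^{1/2}\le3\sigma M.$$

With (4), this yields

$$E_t\hat S\le S_t^++3\sigma M.\tag{6}$$

*Good prices can be found.* We run a projected subgradient method on $\mathcal P=\{p:|p_i|\le M/\sigma\text{ for all }i\}$. The inner product is $\langle p,p'\rangle=m^{-1}\sum_i p_i\cdot p_i'$, and the starting point is $p^1=0$.

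At $p^j$, apply Lemma A.2 to each of the $m+1$ maxima in $H(p^j)$, with $R=3lM/\sigma$ and $\kappa=\sigma M$. The first objective is evaluated exactly by a call to $F$, so $\rho=0$ for it. For the $i$-th of the others take

$$\tilde f(y)=v_\pi(y,z^i)-p_i^j\cdot y,\qquad \rho=\rho^i:=\sup_{y\in X_{t+1}}L(y,z^i).$$

To estimate $v_\pi(y,z^i)$, average the returns of $n_1$ simulations of $\pi$ of length $n_2$. The mean absolute error is at most $M(n_1^{-1/2}+\beta^{n_2})$, so polynomially many calls suffice.

Let $(\hat x,\hat y)$ and $\hat y_1,\dots,\hat y_m$ be the points returned, and put $s^j_i=\beta(\hat y-\hat y_i)$. Then $\langle s^j,s^j\rangle\le4l^2$. Inserting these points in the maxima that define $H(p^*)$ gives

$$H(p^*)\ge H(p^j)-e_j+\langle s^j,p^*-p^j\rangle,$$

where $e_j$ is the weighted sum of the maximization errors. Given the $z^i$, the mean of $e_j$ is at most $2\sigma M+17l(\beta/m)\sum_i\rho^i$.

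Let $p^{j+1}$ be the projection of $p^j-hs^j$ on $\mathcal P$, where $h=\sigma M/(4l^2)$. Take $J=\lceil4l^2/\sigma^4\rceil$ steps. Expanding the squared distances to $p^*$ and summing gives

$$\frac1J\sum_{j=1}^J\langle s^j,p^j-p^*\rangle\le\frac{(M/\sigma)^2}{2hJ}+2hl^2\le\sigma M.$$

Step 2 uses the average $\bar p$ of $p^1,\dots,p^J$. Since $H$ is convex and $E_t\,m^{-1}\sum_i\rho^i=E_t\rho_{t+1}$,

$$E_tH(\bar p)\le E_tH(p^*)+3\sigma M+17\,l\,\beta\,E_t\rho_{t+1}.$$

Combining this with (5) and (6) proves the lemma. ∎

**Proof of the main theorem** In Step 3, apply Lemma A.2 to (1) with $\rho=0$ and $\kappa=\sigma M$. Evaluate the objective at the point returned, and let $\hat r_t$ be the nearest number in $[0,M]$. We have $r_t\ge0$, because $\lambda_t$ vanishes somewhere on $K_t$. Therefore

$$\hat r_t\le r_t,\qquad E_t\hat r_t\ge E_t\min\{r_t,M\}-\sigma M.\tag{7}$$

Let $N$ be the least integer with $\beta^N\le\sigma$.

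*Validity.* For $x=(1-\theta)\tilde x_t+\theta x'\in X_t$ define

$$\underline v_t(x,z)=(1-\theta)v_\pi(\tilde x_t,z)+\theta v(x',z)\in[0,M],$$

and put

$$S_t^-=\max_{x\in K_t}\{\underline v_t(x,z_t)-\lambda_t(x)\}\in[0,M].$$

Let $x=(1-\theta)\tilde x_t+\theta x'$ attain this maximum. Since $S_t^-\ge0$, we have $\lambda_t(x)\le M$. Hence $(x,y)\in D_t$ for $y=(1-\theta)\tilde x_{t+1}+\theta g(x',z_t)$. This pair is fixed before the $z^i$ are drawn. The recursions for $v_\pi$ and $v$, together with the concavity of $F$, give $S_t^-\le E_tV$, where

$$V=F(x,y,z_t)-\lambda_t(x)+\frac\beta m\sum_i\underline v_{t+1}(y,z^i).$$

Now $V\le B+\beta M=M$. Also, whatever prices were chosen,

$$V\le r_t+\frac\beta m\sum_i\max_{K_{t+1}}\{\underline v_{t+1}(\cdot,z^i)-\lambda^i\}.$$

These maxima are nonnegative, so $r_t$ may be replaced here by $\min\{r_t,M\}$. Using (7) we obtain

$$S_t^-\le E_t[\hat r_t+\beta S_{t+1}^-]+\sigma M.$$

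Multiply by $\beta^t$, take expectations and sum over $t<N$. We have $S_0^-=v_\pi(x_0,z_0)+\theta L(x_0,z_0)$, and the first $N$ returns of $\pi$ have discounted mean at most $v_\pi(x_0,z_0)$. Thus

$$EY\ge\theta L(x_0,z_0)-\frac{2\sigma M}{1-\beta}.\tag{8}$$

*Tightness.* Sum the inequalities of Lemma A.3 in the same way. Use $\hat r_t\le r_t$, $S_0^+=v(x_0,z_0)$ and $S_N^+\ge0$. The first $N$ returns of $\pi$ have discounted mean at least $v_\pi(x_0,z_0)-\sigma M$. Thus

$$EY\le L(x_0,z_0)+17\,l\,\Delta_\theta+\frac{11\sigma M}{1-\beta}.\tag{9}$$

*Output.* Take $\sigma=\theta\varepsilon(1-\beta)/(30M)$. Since $|Y|\le M/(1-\beta)$, Hoeffding's inequality shows that the average $\bar Y$ of $O(\sigma^{-2}\log(2/\alpha))$ independent passes is within $\theta\varepsilon/5$ of $EY$ with probability at least $1-\alpha$. Set

$$U=\bar Y/\theta+\varepsilon/3.$$

The bounds on $U$ follow from (8) and (9), because $\frac1{15}+\frac15\le\frac13$ and $\frac{11}{30}+\frac15+\frac13\le1$. The number of passes, the length $N$ and the number of calls at each date are all polynomial in the stated quantities. Lemma 3.1 gives the bounds on the policy error and the path error. ∎

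**Proof of Theorem 3.2** In Lemma A.3, treat the $i$-th maximization by applying Lemma A.2 with $f=\tilde f=\tilde v(\cdot,z^i)-p_i^j\cdot y$. This function is concave and is evaluated exactly. The point returned maximizes $w_i(y)-p_i^j\cdot y$ up to a mean error of $2\|v-\tilde v\|+\sigma M$. So $17\,l\,\rho_{t+1}$ is replaced by $2\|v-\tilde v\|$ throughout, and the rest of the proof is unchanged. ∎

**Proof of Theorem 4.1** We construct two random models and one policy. The policy is nearly optimal everywhere in model A and makes a large initial error in model B. The test will be unable to tell the two apart. Put

$$T=\lceil2q/a\rceil+1,\qquad\phi=\frac1{4T},\qquad\eta=\frac{\beta^T}{4T},$$

$$m=\lceil l^{a/2}\rceil,\qquad n=\Big\lfloor\frac{l-1}m\Big\rfloor,\qquad r=\Big\lfloor\frac{\phi m}2\Big\rfloor,\qquad\gamma=\Big[\frac{2(q+2)\log l}n\Big]^{1/2}.$$

For large $l$,

$$\gamma\le\phi/2,\qquad2T\gamma^2\le\min\{l^{a-1},1/6\},\qquad(r+1)^T>l^q.\tag{10}$$

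*The models.* The shocks are the words $u$ of length $|u|\le T$ over $\{1,\dots,m\}$, together with an absorbing point $\partial$. We regard them as distinct real numbers. A word of length less than $T$ is followed by one of its $m$ children $ui$, chosen uniformly. A word of length $T$, called a leaf, is followed by $\partial$.

The states are the vectors

$$x=(\mu,\ \xi_1/\sqrt m,\dots,\xi_m/\sqrt m,\ 0,\dots,0)\in\mathbb R^l,\qquad \xi_i\in\mathbb R^n,\quad|\xi_i|\le\mu\le1.$$

We write $\mu(x)$ and $\xi_i(x)$ for the components. Note that $|x|^2\le2$. The initial state is $x_0=0$, and $z_0$ is the empty word $\emptyset$.

To each nonempty word $u$ attach an independent uniform unit vector $e_u\in\mathbb R^n$. Say that $\xi\in\mathbb R^n$ *hits* $u$ if $|e_u\cdot\xi|>\gamma|\xi|$. The convex function

$$h_u(\xi)=\max\{p\cdot\xi:\ |p|\le1,\ p\cdot e_u\le\gamma\}$$

satisfies $0\le h_u(\xi)\le|\xi|$ and $h_u(e_u)=\gamma$. It equals $|\xi|$ whenever $\xi$ does not hit $u$. For $|u|<T$ let

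$$c_u(y)=\frac1m\sum_ie_{ui}\cdot\xi_i(y)\le\mu(y).$$

At a nonempty word $u$ with last letter $i$, we abbreviate $\xi_i(x)$ to $\xi$. Define $F^0$ as follows. At a leaf, $F^0(x,y,u)=e_u\cdot\xi$. For $1\le|u|<T$,

$$F^0(x,y,u)=\min\Big\{-\phi\mu(y),\ \ 2-\frac{h_u(\xi)}\gamma-\mu(y),\ \ e_u\cdot\xi-c_u(y)+2\gamma^2\Big\}.\tag{11}$$

At the empty word,

$$F^0(x,y,\emptyset)=\begin{cases}\min\{-\phi\mu(y),\,-c_\emptyset(y)\}&\text{in model A,}\\-\phi\mu(y)&\text{in model B.}\end{cases}$$

The return is

$$F(x,y,u)=\beta^{T-|u|}F^0(x,y,u)-\frac\eta2|x|^2,\qquad F(x,y,\partial)=-\frac\eta2|x|^2.$$

Hypotheses 1 and 2 hold. Since $|F|=O(1/\gamma)=O(\sqrt l)$, adding $l/2$ gives $0\le F\le l$ for large $l$. We omit this constant below.

Let $\pi(x,u)=g(x,u)$ if $1\le|u|<T$ and $\xi$ hits $u$, and let $\pi=0$ in every other case. This is the same policy in both models.

Suppose that $1\le|u|<T$, that $\xi$ does not hit $u$, and that $c_u(y)\le\phi\mu(y)$. The third entry of (11) is then at least $-\phi\mu(y)+\gamma^2(2-|\xi|/\gamma)$. This is at least the first entry if $|\xi|\le2\gamma$, and at least the second otherwise. Under these conditions, therefore,

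$$F^0(x,y,u)=\min\{-\phi\mu(y),\ 2-|\xi|/\gamma-\mu(y)\},\tag{12}$$

which involves none of the random vectors.

*The policy is nearly optimal in model A.* Put $V(x,u)=\beta^{|u|-T}\big(v(x,u)+\frac\eta2|x|^2\big)$. At a leaf, $V(x,u)=e_u\cdot\xi$. For $|u|<T$ the Bellman equation gives

$$V(x,u)=\max_y\Big\{F^0(x,y,u)+\frac1m\sum_iV(y,ui)-\beta^{|u|+1-T}\frac\eta2|y|^2\Big\}.$$

Backward induction with the third entry of (11) yields, in both models,

$$V(x,u)\le e_u\cdot\xi+2\gamma^2(T-|u|)\qquad(u\ne\emptyset).\tag{13}$$

Let $1\le|u|<T$ and suppose that $\xi$ does not hit $u$. Apply (13) at $u$. Separately, use the second entry of (11), the bound (13) at the children, and $c_u(y)\le\mu(y)$. Together these give

$$V(x,u)\le\min\{\gamma|\xi|,\ 2-|\xi|/\gamma\}+2\gamma^2(T-1)\le\min\{0,\ 2-|\xi|/\gamma\}+2T\gamma^2 .$$

The policy moves to $0$, and by (12) it earns $F^0=\min\{0,2-|\xi|/\gamma\}$. It then stays at $0$, where every return is zero. So $L(x,u)\le2T\gamma^2$.

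At the leaves and at $\partial$ the loss is zero. If $1\le|u|<T$ and $\xi$ hits $u$, the current decision is optimal. Then $L(x,u)$ is $\beta$ times an average of losses at the children, and the same bound follows by backward induction. At the empty word of model A, (13) gives $V\le2T\gamma^2$, while the policy earns $F^0=0$. Thus $\|v-v_\pi\|\le2T\gamma^2\le l^{a-1}$ in model A.

*The policy errs in model B.* Consider the plan that chooses $\mu(y)=1$ and $\xi_i(y)=e_{ui}$ at each word $u$ with $|u|<T$, and $0$ afterwards. It earns $F^0=-\phi$ for $T$ periods and $F^0=1$ at the leaf. Hence

$$v(0,\emptyset)\ge\beta^T(1-T\phi)-T\eta=\beta^T/2.$$

By (13), $v(0,\emptyset)\le\beta^T\big[\mu(g(0,\emptyset))+2T\gamma^2\big]$. Using (10), we get $|g(0,\emptyset)-\pi(0,\emptyset)|\ge1/3$.

*The test cannot distinguish the models.* Call a leaf *earned* once the test has evaluated $F$ or $\pi$ there. Call any other word earned once more than $r$ of its children are earned. A word is *open* if it or one of its ancestors is earned. An earned word $u$ requires calls at $(r+1)^{T-|u|}$ or more distinct leaves. By (10), the empty word is never open. A word that is not open has at most $r$ open children, since these must all be earned.

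Consider an ideal run in which the evaluations are answered as follows.

- At an open word or at $\partial$, the true answer is given. A leaf counts as open during the call that earns it.
- At any other nonempty word, the answers are computed from (12) and $\pi=0$.
- At the empty word, they are computed from $F^0=-\phi\mu(y)$ and $\pi=0$.

These answers depend only on the vectors attached to open words, and draws from $Q$ depend on none. Given the history of the ideal run, the vectors attached to the remaining words are thus still independent and uniform.

Call an evaluation at a non-open word $u$ *lucky* if $u\ne\emptyset$ and its $\xi$ hits $u$, or if one of its vectors $\xi_i(y)$ hits a non-open child $ui$. A fixed vector hits a given word with probability at most $2e^{-n\gamma^2/2}$, by the bound on spherical caps in [3]. So the ideal run contains a lucky call with probability at most

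$$2\,l^q(m+1)\,e^{-n\gamma^2/2}=2(m+1)/l^2\longrightarrow0 .$$

For an evaluation of $F$ at a non-open word that is not lucky, $c_u(y)\le(r/m+\gamma)\mu(y)\le\phi\mu(y)$. By (12) and the definitions of $\pi$ and $F^0(\cdot,\cdot,\emptyset)$, every call that is not lucky receives its true answer in both models. Using the same randomness, the runs in A and B therefore coincide with probability $1-o(1)$.

In model B the test has $W\ge1/3$ with probability at least $3/4$, for every choice of the vectors $e_u$. Averaging over these vectors, the same event has probability at least $3/4-o(1)\ge2/3$ in model A. Some fixed choice of the vectors gives the theorem.

For the remark in Section 4, note that $|g(0,\emptyset)|\to0$ in model A by Lemma 3.1, whereas $|g(0,\emptyset)|\ge1/3$ in model B. For large $l$, coinciding runs cannot be within $1/10$ of both. ∎

**Proof of Corollary 4.2** Suppose that such a test exists. Run it with $B=l$, $\varepsilon=1/l$ and $\alpha=1/4$. For some $q$ and all large $l$ it makes at most $l^q$ calls. Choose $a\in(0,1)$ with $a+b<1$, take $\eta$ from Theorem 4.1, and put $W=[2\max\{U,0\}/(\beta\eta)]^{1/2}$. By Lemma 3.1, $W$ satisfies the assumption of that theorem. When $\|v-v_\pi\|\le l^{a-1}$, however, $U$ is bounded with probability at least $3/4$ by a quantity that tends to zero as $l\to\infty$. This contradicts $P(W\ge1/3)\ge2/3$. ∎
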